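\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Co-Location: A Short Analysis of GADGET for Scheduling Ring-All-Reduce Learning Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster that trains neural networks by ring-all-reduce must decide, in every time-slot, how many workers each job receives and where its ring is placed. The randomized online algorithm GADGET of Yu et al.\ has competitive ratio $1/(3\Gamma+1)$ for this task, where $\Gamma$ is the largest ring size, and it exceeds suitably enlarged capacities only with bounded probability. Its analysis combines submodular maximization over a matroid, a lemma on ring-size selection, and an approximation theorem for virtual network embedding. We give a short proof that uses none of the three. The idea is to place whole rings, fractionally, on single servers. For non-negative, non-decreasing, concave utilities, we obtain: i) the original violation probabilities and the original ratio, the latter in expectation and on every run in which the rounding loop does not time out; ii) the same guarantee for every choice of ring sizes; and iii) an example showing that the ratio can fail after a time-out, together with a change to the last rounding attempt that makes it hold on every run when there are at least two servers.
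\end{abstract}

\section{Introduction}\label{sec:intro}

In ring-all-reduce (RAR) training, the workers of a job exchange gradients around a logical ring. When many jobs share a cluster, the scheduler has to choose a size for each ring, assign its workers to servers, and route its edges, without knowing which jobs will arrive later. Yu, Tian, Ji, Wu, Rajan, and Liu~\cite{GADGET} formulated this problem and designed the algorithm GADGET for it. Their main result~\cite[Thm.~10]{GADGET} is a competitive ratio of $1/(3\Gamma+1)$, together with bounds on the probability of overloading each server and link.

Their argument has three layers. A greedy theorem for $p$-systems reduces the problem to one time-slot. A selection lemma charges a factor $\Gamma$ to the choice of ring sizes. Finally, the approximation theorem of Rost and Schmid~\cite{RS} for embedding cactus graphs, adapted to several resource types, contributes the factor $3$. This raises a question: \emph{How much of this theory does the guarantee need?}

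It needs very little, because the workers of a job are identical. Any fractional placement of workers can therefore be imitated by a mixture of rings that each sit on one server, and such rings use no links. Our results, all for non-negative, non-decreasing, concave utilities, are as follows.

\begin{itemize}
\item We prove the guarantee for GADGET itself, with its original constants (Theorem~\ref{thm:main}). The ratio holds in expectation, and also on every run in which each time-slot's rounding loop finds an acceptable solution. The proof consists of one concavity inequality, two explicit feasible solutions of linear programs (LPs), and one use of Hoeffding's inequality. It allows any number of servers, resource types, and rounding attempts.

\item The proof never examines the rule that selects ring sizes. Any choice of admissible sizes, even one worker per job, has the same guarantee.

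\item The statement in~\cite{GADGET} does not say what happens when the rounding attempts run out. We show that the utility can then be zero, so a qualification such as the one above is necessary. We also show that, with at least two servers, changing only the last attempt makes the statement true on every run. The proof of Theorem~\ref{thm:main} does not depend on these additions.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:primer} recalls fractional embeddings. Section~\ref{sec:model} gives the model, and Section~\ref{sec:proof} gives the algorithm and the proof. Section~\ref{sec:timeout} treats time-outs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The model, the algorithm, and the guarantee are due to Yu et al.~\cite{GADGET}, whose proof is the only earlier one we know. It sketches the reduction to one time-slot~\cite[Thm.~6]{GADGET} and refers to~\cite{RS} for the rounding analysis~\cite[Thm.~8]{GADGET}. A later paper on RAR scheduling~\cite{Contention} studies a different objective, makespan under contention.

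The analysis of greedy algorithms over partition matroids goes back to Fisher, Nemhauser, and Wolsey~\cite{FNW}; approximate greedy steps are treated in~\cite{GS,CCPV}. Lemma~\ref{lem:time} is a scalar version of the basic inequality in these works, derived directly from concavity. For divisible resources, ratios better than the greedy one are known~\cite{Patton}.

Randomized rounding is due to Raghavan and Thompson~\cite{RT}. From Rost and Schmid~\cite{RS,RS2} we take the pinning of one ring node, the peeling argument of Section~\ref{sec:primer}, and the use of Hoeffding's inequality for loads. We reprove the small part that rings require.

Flow relaxations of embedding problems are known to be weak~\cite{RS,Polytope}, and we claim no novelty for the fact that equal fractional placements need no flow. Our contribution is to use this fact to compare the two LPs solved by GADGET (Lemma~\ref{lem:coloc}). Some such comparison is needed. The selection lemma~\cite[Lem.~7]{GADGET} concerns the first LP, whereas the second is the one that is rounded, and for general cyclic requests the gap between the two formulations is unbounded (see~\cite[Thm.~8]{RS}).

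Proposition~\ref{prop:sure} borrows the idea of sorting items into blocks of unit weight from Shmoys and Tardos~\cite{ST}. Its comparison with the best single item is familiar from the knapsack problem.

\section{Fractional Ring Embeddings: A Primer}\label{sec:primer}

The cluster is a directed graph $(V,E)$ of servers and links. We write $\delta^+(u)$ and $\delta^-(u)$ for the links leaving and entering $u$.

\smallskip
\textbf{1) Embeddings and Flows:}
An \emph{embedding} of a $\kappa$-ring puts each worker $a\in\mathbb{Z}_\kappa$ on a server $u_a$ and joins $u_a$ to $u_{a+1}$ by a simple path, which is empty if $u_a=u_{a+1}$. Capacities play no part in this definition. A \emph{$\kappa$-flow of weight $\chi$} consists of numbers $\varrho_a^u,\theta_a^e\ge0$ such that, for all $a$ and $u$,
\begin{equation}\label{eq:flow}
\sum_{v\in V}\varrho_a^v=\chi,\quad
\sum_{e\in\delta^+(u)}\!\!\theta_a^e-\!\!\sum_{e\in\delta^-(u)}\!\!\theta_a^e=\varrho_a^u-\varrho_{a+1}^u .
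\end{equation}
It puts $\sum_a\varrho_a^u$ workers on $u$ and $\sum_a\theta_a^e$ ring edges on $e$. It is \emph{pinned at $w$} if $\varrho_0^u=0$ for all $u\neq w$. The indicator vector of an embedding is a pinned flow of weight one.

\smallskip
\textbf{2) Peeling:}
A flow of positive weight that is pinned at $w$ has an embedding in its support. To find one, start at $u_0=w$. Given $u_a$ with $\varrho_a^{u_a}>0$, let $S$ be the set of servers reachable from $u_a$ along links with $\theta_a^e>0$. Summing the second equation of~\eqref{eq:flow} over $S$ gives $\sum_{u\in S}\varrho_{a+1}^u\ge\sum_{u\in S}\varrho_a^u>0$. So we can move on to some $u_{a+1}\in S$ with $\varrho_{a+1}^{u_{a+1}}>0$. After $\kappa$ moves, pinning forces a return to $w$.

Subtracting the largest possible multiple of an embedding in the support leaves a pinned flow with smaller support. Repeating this \emph{peels} off weighted embeddings whose weights total $\chi$ and whose weighted sum is coordinatewise at most the original flow.

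\smallskip
\textbf{3) Hoeffding's Inequality~\cite{Hoeffding}:}
Let $X$ be a sum of independent variables $X_i\in[0,D_i]$, where $\sum_iD_i^2>0$. For $\lambda\ge0$,
\begin{equation}\label{eq:hoeffding}
\Pb\{X\ge\Ex X+\lambda\}\le\exp\Big(-2\lambda^2\big/\textstyle\sum_iD_i^2\Big).
\end{equation}

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{GADGET}, with time-slots $1,\dots,T$. The input is fixed in advance, and job $i$ is revealed in time-slot $a_i$.

\smallskip
\textbf{1) Resource Constraints:}
A \emph{resource} $j$ is either a link or a pair $(u,r)$ of a server and a resource type $r\in\mathcal R$. It has capacity $c_j>0$. Each worker of job $i$ on $u$ puts load $l_i^r\ge0$ on $(u,r)$, and each of its ring edges puts load $b_i\ge0$ on every link it crosses. The numbers $y_{iu}[t]\in\mathbb Z_{\ge0}$ of workers of job $i$ on $u$ vanish for $t<a_i$ and satisfy
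\begin{gather}
\sum_u y_{iu}[t]\le N_i,\qquad \sum_{t,u}y_{iu}[t]\le B_i,\label{eq:job}\\
\sum_i l_i^r\,y_{iu}[t]\le c_{u,r}.\label{eq:cap}
\end{gather}
Here $N_i$ is a positive integer and $B_i=\lfloor\min_rF_i^r/l_i^r\rfloor$, where $F_i^r$ is the job's type-$r$ budget. Rounding down excludes no schedule, since worker counts are integers.

\smallskip
\textbf{2) Topological Constraints:}
The workers of each job must also be joined into a ring with enough bandwidth~\cite[(5), (7)--(9)]{GADGET}. We never use the fact that the offline optimum obeys these constraints, so our bounds hold even against an optimum that ignores them.

\smallskip
\textbf{3) Objective and Problem Statement:}
Problem DDLJS of~\cite{GADGET} is to maximize $\sum_i\mu_i(\zeta_i\sum_{t,u}y_{iu}[t])$ subject to the above constraints, where $\zeta_i\ge0$. As in the analysis in~\cite{GADGET}, utilities are non-negative, non-decreasing, and concave. The function
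\[
f_i(z)\triangleq\mu_i\big(\zeta_i\min\{z,B_i\}\big),\qquad z\ge0,
\]
inherits these three properties from $\mu_i$. We write $\OPT$ for the optimal utility and $\ALG$ for the utility earned by GADGET.

\section{Solution Approach}\label{sec:proof}

\subsection{Basic Idea}

In time-slot $t$, GADGET rounds the solution of an LP whose value we call $L_t$. We prove that every run satisfies
\begin{equation}\label{eq:master}
\OPT\le\ALG+\Gamma\sum_tL_t .
\end{equation}
Concavity bounds $\OPT-\ALG$ by what the optimum's workers would have added to GADGET's utility, slot by slot. To recover a $1/\Gamma$ share of this in the LP, we trade each worker on a server $u$ for a $1/\Gamma$ fraction of a whole ring on $u$. This needs no more capacity, because a ring has at most $\Gamma$ workers, and a ring is worth at least as much as one worker. It then remains to note that rounding earns $L_t/3$.

\subsection{The Online Greedy Step}

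Let $z_{i,t}$ be the total number of workers that GADGET gives job $i$ in time-slots $1,\dots,t$. Job $i$ is \emph{active} at $t$ if $t\ge a_i$ and $z_{i,t-1}<B_i$. In each time-slot, GADGET chooses rings for the active jobs, valuing a ring of size $k$ at
\[
\pi_{i,t}(k)\triangleq f_i(z_{i,t-1}+k)-f_i(z_{i,t-1}).
\]
This function is concave, non-decreasing, and zero at $k=0$. The \emph{gain} $G_t$ is the total value of the rings chosen at $t$. The gains telescope, so
\begin{equation}\label{eq:gain}
\ALG=\sum_if_i(0)+\sum_tG_t\ge\sum_tG_t .
\end{equation}
Fix an optimal schedule $y^*$, and put $k^*_{i,t}=\sum_uy^*_{iu}[t]$.

\begin{lem}[Concavity]\label{lem:time}
On every run,
\[
\OPT-\ALG\le\sum_t\sum_i\pi_{i,t}(k^*_{i,t}).
\]
\end{lem}

\begin{proof}
Fix $i$ and let $Z=\sum_tk^*_{i,t}$. If $Z=0$, job $i$ contributes at most zero to the left side and zero to the right. Otherwise, concavity and then monotonicity give
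\[
\pi_{i,t}(k^*_{i,t})\ge\frac{k^*_{i,t}}{Z}\,\pi_{i,t}(Z)\ge\frac{k^*_{i,t}}{Z}\big(f_i(Z)-f_i(z_{i,T})\big).
\]
Sum over $t$ and then over $i$.
\end{proof}

\subsection{The Per-Time-Slot Problem}

Fix $t$, and omit it from the notation where possible. For an active job $i$, let $q_i$ be the maximum of $\sum_uy_u$ over real $y_u\ge0$ with
\begin{equation}\label{eq:q}
\sum_uy_u\le\min\{N_i,B_i-z_{i,t-1}\},\quad l_i^ry_u\le c_{u,r}\ \ \forall u,r.
\end{equation}
The admissible ring sizes are $\mathcal Q_i=\{1,\dots,\lceil q_i\rceil\}$; all of them respect~\eqref{eq:job}. Let $\Gamma$ be the largest $\lceil q_i\rceil$ over all jobs and time-slots. Since $q_i$ is largest when job $i$ arrives, $\Gamma$ depends only on the input.

GADGET solves two LPs. In both, the flows of each job have total weight at most one, and the total load on each resource is at most its capacity. A $\kappa$-flow of weight $\chi$ for job $i$ earns $\pi_i(\kappa)\chi$, and the total earned is maximized.
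\begin{itemize}
\item \textbf{LP1}, the relaxation of~\cite[(12)--(19)]{GADGET}, has one $\kappa$-flow for each active job $i$ and each $\kappa\in\mathcal Q_i$.
\item \textbf{LP2}, the augmented LP, is formed after some jobs have been selected and given sizes $\kappa_i$. It has one $\kappa_i$-flow pinned at $w$ for each selected job $i$ and each $w\in V$.
\end{itemize}

Let $d_{ij}=l_i^r$ if $j=(u,r)$, and let $d_{ij}=b_i$ if $j$ is a link. Let $D_{ij}$ be the largest load that an embedding of the $\kappa_i$-ring of job $i$ can put on $j$. Let $\Delta^r$ and $\Delta_E$ be the maxima of $\sum_{i:d_{ij}>0}(D_{ij}/d_{ij})^2$ over the type-$r$ resources and over the links, respectively, where the sum runs over selected jobs. With $\epsilon=\max_{i,j}d_{ij}/c_j$, the augmentation factors are
\[
\beta^r=1+\epsilon\sqrt{2\Delta^r\ln|V|},\quad
\gamma=1+\epsilon\sqrt{2\Delta_E\ln|E|}.
\]
Set $(\tau_j,n_j)=(\beta^rc_j,|V|)$ for $j=(u,r)$, and $(\tau_j,n_j)=(\gamma c_j,|E|)$ for a link $j$. Resource $j$ is \emph{overloaded} if its load is at least $\tau_j$. Since $d_{ij}\le\epsilon c_j$,
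\begin{equation}\label{eq:tau}
\tau_j\ge c_j+\sqrt{2(\ln n_j)\textstyle\sum_iD_{ij}^2}.
\end{equation}
We use only~\eqref{eq:tau}. In particular, the proof also covers the larger factors obtained by counting all active jobs or all ring sizes.

\begin{algorithm}[t]
\caption{One time-slot of GADGET~\cite{GADGET}, with at most $K\ge1$ rounding attempts.}\label{alg:slot}
Solve LP1, obtaining its value $\bar L_t$ and weights $\bar\chi_{i,\kappa}$. Select the jobs with $\sum_\kappa\bar\chi_{i,\kappa}>0$\;
Give each selected job a size $\kappa_i\in\mathcal Q_i$ that maximizes $\pi_i(\kappa)\bar\chi_{i,\kappa}$\label{step:size}\;
Solve LP2, obtaining its value $L_t$, and peel its flows into weighted embeddings\;
Make up to $K$ independent \emph{draws}. In a draw, each job independently takes one of its embeddings with probability equal to its weight, and none with the remaining probability\;
\emph{Accept} and return the first draw that has gain at least $L_t/3$ and overloads no resource. If there is none, \emph{time out} and return draw $K$\;
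\end{algorithm}

Algorithm~\ref{alg:slot} states the procedure.\footnote{We make explicit three details of~\cite[Alg.~2]{GADGET}. The constant $\epsilon$ is the demand-to-capacity ratio of~\cite{RS,RS2}. The factor $1/3$ in the stopping test is measured against the LP value. One peeling serves all resource types, because the flows do not depend on $r$. One may also, as in~\cite{RS}, bar a job throughout from resources with $d_{ij}>c_j$ (and from the corresponding servers); the proofs are unchanged.} The following lemma is the key step of the analysis.

\begin{lem}[Co-Location]\label{lem:coloc}
For any choice of sizes $\kappa_i\in\mathcal Q_i$ in Step~\ref{step:size},
\[
\sum_i\pi_{i,t}(k^*_{i,t})\le\bar L_t\le\Gamma L_t .
\]
\end{lem}

\begin{proof}
Given numbers $x_u\ge0$, set $\varrho_a^u=x_u$ for all $a\in\mathbb Z_\kappa$, and set $\theta=0$. This \emph{co-located} $\kappa$-flow satisfies~\eqref{eq:flow}. It has weight $\sum_ux_u$, puts $\kappa x_u$ workers on $u$, and uses no link. It is a sum of pinned flows, one per server, so it is available in both LPs.

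In the first inequality, inactive jobs contribute zero, since either $k_i^*=0$ or $\pi_i\equiv0$. For an active job with $k_i^*>0$, let $s_i=\min\{k_i^*,B_i-z_{i,t-1}\}$, and take the co-located $s_i$-flow with $x_u=y^*_{iu}/k_i^*$. It has weight one and puts at most $y^*_{iu}$ workers on $u$. Hence $s_i\in\mathcal Q_i$, and these flows are feasible for LP1 by~\eqref{eq:cap}. Each earns $\pi_i(s_i)=\pi_i(k_i^*)$, because $f_i$ is constant beyond $B_i$.

For the second inequality, let $\bar y_{iu}$ be the number of workers that the solution of LP1 puts on $u$ for job $i$. Then $\sum_u\bar y_{iu}=\sum_\kappa\kappa\bar\chi_{i,\kappa}\le\Gamma$. For each selected job, take the co-located $\kappa_i$-flow with $x_u=\bar y_{iu}/\Gamma$. It has weight at most one and puts at most $\bar y_{iu}$ workers on $u$, so these flows are feasible for LP2. As $\kappa\,\pi_i(\kappa_i)\ge\kappa\,\pi_i(1)\ge\pi_i(\kappa)$,
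\[
\Gamma L_t\ge\sum_{i\text{ selected}}\ \sum_\kappa\kappa\,\pi_i(\kappa_i)\,\bar\chi_{i,\kappa}\ge\bar L_t.\qedhere
\]
\end{proof}

\begin{lem}[Rounding]\label{lem:round}
Condition on everything that precedes the draws of time-slot $t$. Then $\Ex G_t\ge L_t/3$, and the output overloads any given resource $j$ with probability at most $n_j^{-4}$.
\end{lem}

\begin{proof}
By Section~\ref{sec:primer}, a single draw has expected gain $L_t$ and expected load at most $c_j$ on $j$. That load is a sum of independent terms in $[0,D_{ij}]$. Thus~\eqref{eq:hoeffding} and~\eqref{eq:tau} give
\begin{equation}\label{eq:draw}
\Pb\{\text{a given draw overloads }j\}\le e^{-4\ln n_j}=n_j^{-4}.
\end{equation}
(If all $D_{ij}$ vanish, so does the load.)

Imagine that all $K$ draws are made. If one of the first $K-1$ is accepted, the output gains at least $L_t/3$ and overloads nothing. Otherwise the output is draw $K$. This draw is independent of the earlier ones, so it still has expected gain $L_t$ and still satisfies~\eqref{eq:draw}.
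\end{proof}

We can now prove the main theorem of~\cite{GADGET}. Let $A_j[t]$ be the load that GADGET puts on $j$ in time-slot $t$. Below, $\beta^r$ and $\gamma$ take their values in that time-slot.

\begin{thm}[Competitive Ratio of GADGET]\label{thm:main}
Let the utilities be non-negative, non-decreasing, and concave, and let $K\ge1$. Then
\[
\Ex[\ALG]\ge\frac{\OPT}{3\Gamma+1}.
\]
Moreover, $\ALG\ge\OPT/(3\Gamma+1)$ on every run with $G_t\ge L_t/3$ for all $t$, and hence on every run without a time-out. For all $u\in V$, $r\in\mathcal R$, and $e\in E$,
\begin{align*}
\Pb\{\exists t: A_{u,r}[t]\ge\beta^rc_{u,r}\}&\le1-(1-|V|^{-4})^T,\\
\Pb\{\exists t: A_e[t]\ge\gamma c_e\}&\le1-(1-|E|^{-4})^T.
\end{align*}
All of this remains true if Step~\ref{step:size} chooses the sizes $\kappa_i\in\mathcal Q_i$ arbitrarily.
\end{thm}

\begin{proof}
Lemmas~\ref{lem:time} and~\ref{lem:coloc} give~\eqref{eq:master}. If $L_t\le3G_t$ for all $t$, then~\eqref{eq:master} and~\eqref{eq:gain} give $\OPT\le(1+3\Gamma)\ALG$. By Lemma~\ref{lem:round}, we always have $\Ex L_t\le3\,\Ex G_t$, so the same calculation holds in expectation. Finally, each time-slot avoids overloading $j$ with probability at least $1-n_j^{-4}$, whatever happened before it. Hence all $T$ time-slots do so with probability at least $(1-n_j^{-4})^T$.
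\end{proof}

\section{Time-Outs}\label{sec:timeout}

The proof of Theorem~\ref{thm:main} is complete. Since~\cite[Thm.~10]{GADGET} attaches no probability to its utility bound, we now examine the runs that time out. The assumptions on the utilities remain in force.

\smallskip
\textbf{1) The Ratio Can Fail on Such a Run:}
Take $T=1$, three servers, five jobs, and five resource types, with all capacities equal to one. Let $N_i=B_i=\zeta_i=1$ and $\mu_i(z)=z$. Let $l_i^r=1$ for $r\ne i$, and $l_i^i=0$. Any two jobs conflict on a server, so $\OPT=3$.

Let $p_i$ be the total weight of job $i$ in either LP. Resource type $r$ forces $\sum_{i\ne r}p_i\le3$. Summing over $r$ gives $\sum_ip_i\le15/4$, with equality only if every $p_i=3/4$. Weight $1/4$ on each job--server pair attains this bound. So all $K$ draws are empty with probability $4^{-5K}>0$, and then $\ALG=0$.

\smallskip
\textbf{2) Time-Outs Are Rare:}
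As in~\cite{RS}, repeated draws give a high-probability guarantee, provided that there are not too many resource types.

\begin{prop}\label{prop:rare}
Suppose that one worker of each job fits on some server, that $|V|,|E|\ge3$, and that $|\mathcal R|\le|V|^3/9$. Then, with probability at least $1-T(29/30)^K$, GADGET has no time-out.
\end{prop}

\begin{proof}
Fix a time-slot and condition as in Lemma~\ref{lem:round}. A selected job has $q_i\ge1$, so $\kappa_i\le2q_i$. Take $y$ attaining $q_i$ in~\eqref{eq:q}. The co-located $\kappa_i$-flow with $x_u=y_u/(2q_i)$ has weight $1/2$ and is by itself feasible for LP2. Hence $\pi_i(\kappa_i)\le2L_t$.

The gain $X$ of a draw is therefore a sum of independent terms in $[0,2L_t]$. It has mean $L_t$, so its variance $\sigma^2$ is at most $2L_t^2$. Cantelli's inequality states that $\Pb\{X\le\Ex X-\lambda\}\le\sigma^2/(\sigma^2+\lambda^2)$ for $\lambda>0$. It gives $\Pb\{X<L_t/3\}\le9/11$, which also holds if $L_t=0$. By~\eqref{eq:draw} and a union bound, each draw passes the test with probability at least
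\[
\frac2{11}-\frac{|\mathcal R|}{|V|^3}-\frac1{|E|^3}\ge\frac2{11}-\frac19-\frac1{27}>\frac1{30}.
\]
A union bound over the time-slots finishes the proof.
\end{proof}

\textbf{3) A Guarantee on Every Run:}
A different last draw removes the qualification altogether, for any number of resource types.

\begin{prop}\label{prop:sure}
Let $|V|\ge2$ and $K\ge1$, and replace draw $K$ of Algorithm~\ref{alg:slot} by the draw constructed below. Then $\ALG\ge\OPT/(3\Gamma+1)$ on every run, and the violation bounds of Theorem~\ref{thm:main} still hold.
\end{prop}

\begin{proof}
By the proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:main}, it suffices to construct a draw that satisfies~\eqref{eq:draw} and always gains at least $L_t/3$. If $L_t=0$, take the empty draw.

Otherwise, sort the selected jobs by decreasing value $\pi_i(\kappa_i)$. Cut the list into blocks, closing a block as soon as its total weight in LP2 is at least one. This leaves $h\ge0$ blocks and a remainder of weight below one. Let $m_0$ be the largest value of a job, and let $m_g$ be the value of the last job in block $g$. That job contributes at most $m_g$ to $L_t$. The other jobs of block $g$ have total weight below one, so they contribute at most $m_{g-1}$. The remainder contributes at most $m_h$. Thus
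\[
L_t\le m_0+2(m_1+\dots+m_h).
\]

If $m_0\ge L_t/3$, run only the first job $i$, with its whole ring on one server. This uses no link. The load on a server resource $j$ is at most $D_{ij}$, which is below $\tau_j$ by~\eqref{eq:tau}, because $2\ln|V|>1$.

If $m_0<L_t/3$, choose exactly one embedding from each block, independently, with probability proportional to its weight. The gain is at least $m_1+\dots+m_h\ge L_t/3$. No embedding is chosen with probability above its weight, so the expected load on $j$ is at most $c_j$. The load from a block is at most the largest $D_{ij}$ among its jobs. The blocks are disjoint, so the squares of these bounds sum to at most $\sum_iD_{ij}^2$. Now~\eqref{eq:hoeffding} and~\eqref{eq:tau} give~\eqref{eq:draw} as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For non-negative, non-decreasing, concave utilities, the guarantee of GADGET follows from concavity, co-location, and Hoeffding's inequality. The ratio holds in expectation and on runs without a time-out; with at least two servers and a modified last draw, it holds on every run. The proof also explains the constants. The factor $3$ is the threshold in the stopping test, and the factor $\Gamma$ is the price of choosing ring sizes arbitrarily.

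\begin{thebibliography}{99}

\bibitem{GADGET}
M.~Yu, Y.~Tian, B.~Ji, C.~Wu, H.~Rajan, and J.~Liu, ``GADGET: Online resource optimization for scheduling ring-all-reduce learning jobs,'' in \emph{Proc. IEEE INFOCOM}, 2022. arXiv:2202.01158.

\bibitem{RS}
M.~Rost and S.~Schmid, ``Virtual network embedding approximations: Leveraging randomized rounding,'' in \emph{Proc. IFIP Networking}, 2018. Numbering follows the extended version, arXiv:1803.03622.

\bibitem{Contention}
M.~Yu, B.~Ji, H.~Rajan, and J.~Liu, ``On scheduling ring-all-reduce learning jobs in multi-tenant GPU clusters with communication contention,'' arXiv:2207.07817, 2022.

\bibitem{FNW}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Programming Study}, vol.~8, pp.~73--87, 1978.

\bibitem{GS}
P.~R. Goundan and A.~S. Schulz, ``Revisiting the greedy approach to submodular set function maximization,'' Optimization Online, 2007.

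\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, pp.~1740--1766, 2011.

\bibitem{Patton}
K.~Patton, ``Online allocation with concave, diminishing-returns objectives,'' arXiv:2510.11266, 2025.

\bibitem{RT}
P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, no.~4, pp.~365--374, 1987.

\bibitem{RS2}
M.~Rost and S.~Schmid, ``(FPT-)Approximation algorithms for the virtual network embedding problem,'' arXiv:1803.04452, 2018.

\bibitem{Polytope}
A.~Benhamiche, P.~Fouilhoux, L.~L\'etocart, N.~Perrot, and A.~Schneider, ``On the virtual network embedding polytope,'' arXiv:2601.11419, 2026.

\bibitem{ST}
D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Programming}, vol.~62, pp.~461--474, 1993.

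\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
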